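# Tight Safety Guarantees for Confidence-Based Filters via Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-based safety filters protect a reinforcement learning agent by keeping the pessimistic cost-value of a backup policy below a threshold. Their known guarantee needs a Lyapunov drift condition and pays for every time step. We prove a guarantee for the same filter that needs no drift condition and replaces the number of steps by an *effective horizon*. This quantity measures how well the filtered system can be told apart from the backup through the process noise. For Gaussian noise, the resulting bound stays informative as the sampling period tends to zero. Matching examples show that the guarantee is optimal up to a universal constant for every noise distribution, horizon, threshold and discount factor of at least $1/2$. Under the drift condition, it is asymptotically exact for finely sampled Gaussian systems.

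## I. INTRODUCTION

An agent that learns on a physical system must respect state constraints before its policy can be trusted. Safety filters address this by checking each proposed action and handing control to a backup policy when necessary. In the confidence-based filter of Curi, Lederer, Hirche and Krause [1], the check compares a pessimistic value function with a fixed threshold. It looks only one step ahead, which makes it cheap. Small risks can nevertheless pass the check repeatedly, so the usefulness of the filter depends on how quickly they accumulate.

*Related work.* The main theorem of [1] bounds the probability of a violation within $K$ steps, provided that the backup satisfies a Foster–Lyapunov drift condition. Under this condition, Kushner's supermartingale argument [2], developed for control barrier functions in [3], gives the bound $1-(1-\varepsilon)^K$, where $\varepsilon$ is the normalized threshold. Certificates that may grow in expectation are treated in [4]. Later filters for learned models also pay once per step: the risk-sensitive filter of [5] multiplies one-step safety probabilities, and the recovery shield of [6] uses a union bound. Freedman's inequality can give smaller bounds [7], but it requires bounds on the increments and the variance of the certificate.

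Another line of work changes the filter. Local shields do not in general enforce a prescribed global risk, which motivates history-dependent shields [8]. Shields that carry a risk budget are sound and optimal for robust Markov decision processes with finite safety abstractions [9], and [10] tracks accumulated cost to enforce an expected cost constraint. These results do not determine how safe the threshold filter itself is.

*Our contributions.* We determine the worst-case violation probability of the filter of [1] up to a universal constant, with and without the drift condition. No smoothness of the dynamics or the value function is assumed. For example, suppose that the noise is Gaussian and that filtered actions move the mean successor by at most $\kappa$ standard deviations relative to the backup. Then the violation probability is at most

$$
s\Big(2+\frac{K\kappa^2}{2}\Big)\exp\Big(\kappa\sqrt{2\log(K/s)}\Big),
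$$

where $s=\varepsilon$ under the drift condition and $s=\gamma^{-K}\varepsilon$ without it, for discount factor $\gamma$. For small $\kappa$, the number of steps $K$ is thus replaced by the relative entropy $K\kappa^2/2$, and the constant $1/2$ is exact. When the noise does not mask the deviation from the backup, our lower bound shows that paying for every step is unavoidable.

Several tools are borrowed. We compare noise distributions as in the trade-off functions and dominating pairs of differential privacy [11], [12]. The effective horizon is an exponential moment of the CUSUM statistic, whose linear growth is studied in [13]. Our potential function adapts the dual method for investment under wealth constraints [14]. The lower bounds use proportional betting [15] and Azéma's supermartingale of a last maximum [16].

Section II recalls the filter, and Section III introduces the effective horizon. Section IV proves the guarantee and states its optimality, for which the Appendix gives the constructions. Section V compares the bounds numerically, and Section VI concludes.

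## II. PROBLEM STATEMENT AND BACKGROUND

As in [1], the system is

$$
x_{k+1}=f^\star(x_k,u_k)+\omega_k, \tag{1}
$$

with unknown $f^\star$ and independent zero-mean noise $\omega_k\sim\rho$. The state space $\mathcal X\subset\mathbb R^{d_x}$ is partitioned into $\mathcal X_{\rm safe}$ and $\mathcal X_{\rm unsafe}$. A *violation* is a visit to $\mathcal X_{\rm unsafe}$.

**Definition II.1.** A policy is *$K$-step $\delta$-safe* for $x_0$ if the probability of a violation at one of the times $0,\dots,K$ is at most $\delta$.

A statistical model provides boxes of plausible mean successors,

$$
\mathcal B(x,u)=\{m:\ |m-\mu(x,u)|\le\beta\sigma(x,u)\ \text{element-wise}\}.
$$

The model is fixed before the roll-out and is independent of its noise. All plausible successor states are taken to lie in $\mathcal X$, and all sets, policies and value functions are taken to be measurable.

**Assumption II.1 ([1]).** With probability at least $1-\delta_f$ the model is *calibrated*, meaning that $f^\star(x,u)\in\mathcal B(x,u)$ for all $x,u$.

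Let $c\ge\underline c$ be a bounded cost with $c\ge\hat c$ on $\mathcal X_{\rm unsafe}$, let $\gamma\in(0,1)$, and let $\pi_{\rm safe}$ be any backup policy. Its pessimistic cost-value $V$ is the supremum of its expected discounted cost over the plausible dynamics. This is the bounded solution of the Bellman equation

$$
V(x)=c(x)+\gamma V^+(x,\pi_{\rm safe}(x)),\qquad V^+(x,u)=\sup_{m\in\mathcal B(x,u)}\mathbf E\,V(m+\omega). \tag{2}
$$

Write $C_{\min}=\inf V$, and let $\bar\xi$ be a lower bound for $V$ on $\mathcal X_{\rm unsafe}$. By (2), the choice $\bar\xi=\hat c+\gamma C_{\min}$ of [1] is admissible.

Fix a threshold $\xi$ and an initial state with $V(x_0)\le\xi<\bar\xi$. Given a nominal action $u_k^{\rm nom}$, the filter applies

$$
u_k\in\operatorname*{arg\,min}_{u:\ V^+(x_k,u)\le\xi}\|u-u_k^{\rm nom}\|\qquad\text{if }V(x_k)\le\xi. \tag{3}
$$

It applies $\pi_{\rm safe}(x_k)$ if $V(x_k)>\xi$ or if (3) has no solution. The nominal policy may be randomized and history-dependent.

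The main theorem of [1, Sec. IV-C] assumes that, for some class $\mathcal K$ function $\alpha$,

$$
V^+(x,\pi_{\rm safe}(x))\le V(x)-\alpha(V(x)-C_{\min})\qquad\text{for all }x\in\mathcal X_{\rm safe}. \tag{4}
$$

It asserts $K$-step $\delta$-safety with $\delta=\delta_{\rm FL}+\delta_f-\delta_{\rm FL}\delta_f$, where $\delta_{\rm FL}$ is computed from $\alpha,\xi,\bar\xi,K$ and the extreme values of $V$. Our proofs do not rely on this theorem.

We will use Ville's inequality [17]: a nonnegative supermartingale $S_k$ satisfies $\mathbb P(\sup_kS_k\ge t)\le\mathbf ES_0/t$ for every $t>0$.

**Remark II.1.** By Ville's inequality, (4) implies that the backup stays safe forever from $x_0$ with positive probability, for every plausible model. This is impossible if $\mathcal X_{\rm safe}$ is bounded and the noise is a nondegenerate Gaussian. Condition (4) therefore excludes all such systems.

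This leaves two questions.

*a) Safety without drift.* What does the filter guarantee when only (2) is available?

*b) Optimal accumulation of risk.* What is the smallest valid $\delta$ when the noise distribution is taken into account?

## III. EXPRESSING THE HORIZON THROUGH LIKELIHOOD RATIOS

In Section III-A, we summarize the difference between filtered and backup transitions by one random variable. In Section III-B, we derive from it the two quantities that govern safety.

### A. Noise Profiles of a Filter

For a shift $v$, let $\rho_v$ be the law of $\omega+v$. Let $z_v$ be the density with respect to $\rho_v$ of the absolutely continuous part of $\rho$, and put $Z_v=z_v(\omega+v)$. Every measurable $\varphi\ge0$ then satisfies

$$
\mathbf E[Z_v\,\varphi(\omega+v)]\le\mathbf E\,\varphi(\omega). \tag{5}
$$

**Definition III.1.** A set $\mathcal D$ *covers* the filter if $\mathcal B(x,u)\subset\mathcal B(x,\pi_{\rm safe}(x))+\mathcal D$ whenever (3) can return $u$ at $x$. A random variable $Z\ge0$ with $\mathbf EZ\le1$ is a *profile* of the filter if there is a covering set $\mathcal D$ such that

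$$
\mathbf E\,g(Z_v)\le\mathbf E\,g(Z) \tag{6}
$$

for all $v\in\mathcal D$ and all continuous, convex, nonincreasing $g:[0,\infty)\to[0,\infty)$.

The constant $Z=0$ is always a profile, so the definition adds no assumption to those of [1]. More informative profiles can be read off the model.

**Lemma III.1.** Let $\mathcal D$ cover the filter and let $\kappa>0$.

(a) Suppose that $\rho=\mathcal N(0,\Sigma)$ and $\mathcal D\subset\{\Sigma^{1/2}a:\|a\|\le\kappa\}$. Then the *Gaussian profile* $Z=\exp(-\kappa\chi-\kappa^2/2)$, with $\chi$ standard normal, is a profile.

(b) Suppose that $\rho$ has a positive density whose logarithm changes by at most $\kappa$ under each shift in $\mathcal D$. Then the mean-one variable $Z$ with values in $\{e^{-\kappa},e^\kappa\}$ is a profile.

*Proof.* (a) Each $Z_v$ has the law of $\exp(-\kappa'\chi-\kappa'^2/2)$ for some $\kappa'\le\kappa$. Multiplying it by an independent mean-one lognormal variable gives the law of $Z$. Conditional Jensen's inequality yields (6).

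(b) Here $Z_v\in[e^{-\kappa},e^\kappa]$ and $\mathbf EZ_v=1$. Bounding $g$ by its chord on this interval yields (6). ∎

Part (b) covers, for instance, Laplace and logistic noise.

### B. The Effective Horizon

Let $Z_1,Z_2,\dots$ be independent copies of a profile $Z$. Define the *effective horizon* $N_n$ by

$$
Y_0=1,\qquad Y_j=\max\{1,Y_{j-1}Z_j\},\qquad N_n=1+\sum_{j=1}^n\mathbf E(1-Y_{j-1}Z_j)_+. \tag{7}
$$

Also put

$$
T(q)=\inf_{y\ge1}\{yq+\mathbf E(1-yZ)_+\},\qquad h=1-\mathbf E\sqrt Z. \tag{8}
$$

Directly from (8), $T$ is nondecreasing and

$$
T(q)\ge q,\qquad T(aq)\le aT(q)\quad\text{for }a\ge1. \tag{9}
$$

For $Z=Z_v$, the number $h$ is the squared Hellinger distance between $\rho$ and $\rho_v$. Moreover, $T(q)$ bounds the $\rho_v$-probability of an event whose $\rho$-probability is $q$.

**Lemma III.2.** Every profile satisfies $N_n\le3+4nh$. For the Gaussian profile, with $X=-\log Z$ and any $a>0$,

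$$
1+ne^{-a}\Big(\frac{\kappa^2}2-\mathbf E(X-a)_+\Big)\le N_n\le2+\frac{n\kappa^2}2. \tag{10}
$$

*Proof.* We have $Y_j=\max_{0\le i\le j}Z_{i+1}\cdots Z_j$. Read in order of decreasing $i$, these products form a nonnegative supermartingale starting at $1$. Hence $\mathbb P(Y_j\ge t)\le1/t$, which gives $\mathbf E\sqrt{Y_j}\le2$ and $\mathbf E\log Y_j\le1$.

Since $(1-t)_+\le2(1-\sqrt t)_+$, the $j$th summand in (7) is at most

$$
2\,\mathbf E\big[\sqrt{Y_j}-\sqrt{Y_{j-1}Z_j}\big]=2\big(\mathbf E\sqrt{Y_j}-\mathbf E\sqrt{Y_{j-1}}+h\,\mathbf E\sqrt{Y_{j-1}}\big).
$$

Summing over $j$ gives $N_n\le3+4nh$.

For the Gaussian profile, put $X_j=-\log Z_j$ and

$$
I_j=(X_j-\log Y_{j-1})_+=X_j+\log Y_j-\log Y_{j-1}.
$$

Then $\sum_{j\le n}\mathbf EI_j$ lies between $n\kappa^2/2$ and $n\kappa^2/2+1$. The $j$th summand in (7) equals $\mathbf E(1-e^{-I_j})$. Thus (10) follows from

$$
e^{-a}\big(I_j-(X_j-a)_+\big)\le e^{-a}\min\{I_j,a\}\le1-e^{-I_j}\le I_j.\qquad∎
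$$

**Lemma III.3.** Let $\Phi$ be the standard normal distribution function. For $0<q<1$,

$$
\Phi(\Phi^{-1}(q)+\kappa)\le q\exp\big(\kappa\sqrt{2\log(1/q)}\big). \tag{11}
$$

For the Gaussian profile and $q\le\Phi(-\kappa/2)$, the left side of (11) bounds $T(q)$ from above.

*Proof.* Let $Z$ be the Gaussian profile and $t=\Phi^{-1}(q)$. For $r>1$, Hölder's inequality gives

$$
\Phi(t+\kappa)=\mathbf E[Z\,\mathbf 1\{\chi\le t\}]\le q^{1-1/r}e^{(r-1)\kappa^2/2}.
$$

Taking $r-1=\sqrt{2\log(1/q)}/\kappa$ and using $1/r\le1/(r-1)$ proves (11).

If $t\le-\kappa/2$, then $y=e^{-\kappa t-\kappa^2/2}\ge1$. For this $y$, we have $\mathbb P(yZ<1)=\Phi(t+\kappa)$ and $\mathbf E[Z\,\mathbf 1\{yZ<1\}]=q$. Hence $yq+\mathbf E(1-yZ)_+=\Phi(t+\kappa)$. ∎

The effective horizon ranges from $N_n=1$ for $Z=1$ to $N_n=n+1$ for $Z=0$. In the first case the filter cannot be distinguished from the backup, and in the second every deviation is visible at once. Between these extremes, Lemma III.2 shows that small deviations contribute only at second order.

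## IV. TIGHT GUARANTEES FOR CONFIDENCE-BASED FILTERS

Section IV-A replaces the drift condition by a consequence of the Bellman equation. Section IV-B bounds the risk accumulated over a block of steps, which leads to the main theorem in Section IV-C. Section IV-D shows that this theorem is tight.

### A. Safety Certification without a Drift Condition

We treat two cases together:

$$
(V_0,\theta)=\Big(\frac{\underline c}{1-\gamma},\frac1\gamma\Big)\ \text{ in general},\qquad\text{or}\qquad(V_0,\theta)=(C_{\min},1)\ \text{ if (4) holds}. \tag{12}
$$

In both cases $V\ge V_0$. Define

$$
W=\frac{V-V_0}{\bar\xi-V_0},\qquad\varepsilon=\frac{\xi-V_0}{\bar\xi-V_0},\qquad s_k=\theta^{K-k}\varepsilon.
$$

Let $U_k=\min\{1,\theta^{K-k}W(x_k)\}$ until this quantity first equals $1$, and let $U_k=1$ afterwards. This is the usual rescaling of a growing certificate, cf. [4]. Since $W\ge1$ on $\mathcal X_{\rm unsafe}$, the probability $p$ of a violation within $K$ steps satisfies

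$$
p\le\mathbf EU_K,\qquad\text{while}\qquad U_0\le s_0. \tag{13}
$$

From now on we condition on a calibrated model. We write $\mathbf E_k$ for the expectation over $\omega_k$, given the history up to and including $u_k$.

**Lemma IV.1.** Let $Z$ be a profile. For each history and each $k<K$, at least one of the following holds.

(i) $\mathbf E_kU_{k+1}\le U_k$.

(ii) $U_k\le s_k$, $\ \mathbf E_kU_{k+1}\le s_k$, and $\mathbf E_k[Z_vU_{k+1}]\le U_k$ for some $v$ satisfying (6), where $Z_v=z_v(\omega_k+v)$.

*Proof.* We first show that

$$
\mathbf E\,W(m'+\omega)\le\theta W(x)\qquad\text{for }x\in\mathcal X_{\rm safe},\ m'\in\mathcal B(x,\pi_{\rm safe}(x)). \tag{14}
$$

In the second case of (12), this follows from (4). In the first case, it follows by rewriting (2) as

$$
V(x)-V_0=c(x)-\underline c+\gamma\big(V^+(x,\pi_{\rm safe}(x))-V_0\big).
$$

If $U_k=1$, then (i) holds. Otherwise $x_k$ is safe, $U_k=\theta^{K-k}W(x_k)$, and $U_{k+1}\le\theta^{K-k-1}W(m+\omega_k)$ with $m=f^\star(x_k,u_k)\in\mathcal B(x_k,u_k)$. If the backup is applied, (14) gives (i).

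If $u_k$ solves (3), then $V(x_k)\le\xi$ and $V^+(x_k,u_k)\le\xi$. Hence $U_k\le s_k$ and $\mathbf E_kU_{k+1}\le s_{k+1}\le s_k$. Write $m=m'+v$ with $m'\in\mathcal B(x_k,\pi_{\rm safe}(x_k))$ and $v\in\mathcal D$. By (5) and (14),

$$
\mathbf E_k[Z_vU_{k+1}]\le\theta^{K-k-1}\,\mathbf E\,W(m'+\omega)\le U_k.\qquad∎
$$

The last inequality in (ii) is the information that a step-by-step analysis discards. It says that the backup constrains the next value even in steps where the backup is not applied.

### B. Accumulation of Risk over Several Steps

**Proposition IV.1.** Let $0\le k<k+n\le K$ and $s=s_k$. Then

$$
\mathbf EU_{k+n}\le\mathbf EU_k+\min\big\{ns,\ nT(sN_n/n)-s\big\}. \tag{15}
$$

*Proof.* For $i\ge k$ we have $s_i\le s$. Both cases of Lemma IV.1 therefore give $\mathbf E_iU_{i+1}\le U_i+s$, which proves the bound $ns$.

For the second bound, define $G_j$ on $[1,\infty)$ and $g_j$ on $[0,\infty)$ by

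$$
G_0=0,\qquad g_j(t)=(1-t)_++G_j(\max\{1,t\}),\qquad G_{j+1}(Y)=\mathbf E\,g_j(YZ).
$$

By induction, these functions are nonnegative, nonincreasing, convex and $1$-Lipschitz. Indeed, if $G_j$ has these properties, then so does $g_j$, whose slope is $-1$ on $[0,1]$ and at least $-1$ afterwards. They pass to $G_{j+1}$ because $\mathbf EZ\le1$.

Unrolling the recursion shows that $G_j(Y)$ is the sum of the first $j$ summands in (7), started from $Y_0=Y$. Thus $G_j\le G_{j+1}$ and $G_n(1)=N_n-1$.

Fix $y\ge1$ and put $H=\mathbf E(1-yZ)_+$. For $w\in[0,1]$ and $Y\ge1$, define

$$
\psi_j(w,Y)=(w-s)_++yY\min\{w,s\}+ys\,G_j(Y),\qquad\phi_j(w)=\inf_{Y\ge1}\psi_j(w,Y).
$$

We claim that, for $k\le i<K$ and every history,

$$
\mathbf E_i\,\phi_j(U_{i+1})\le\phi_{j+1}(U_i)+H. \tag{16}
$$

Fix the history and $Y\ge1$. It suffices to bound the left side by $\psi_{j+1}(U_i,Y)+H$.

In case (i) of Lemma IV.1, we use that $\psi_j(\cdot,Y)$ is nondecreasing and concave, since $yY\ge1$. Jensen's inequality gives

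$$
\mathbf E_i\,\phi_j(U_{i+1})\le\psi_j(U_i,Y)\le\psi_{j+1}(U_i,Y).
$$

In case (ii), put $Y'=\max\{1,YZ_v\}=YZ_v+(1-YZ_v)_+$. Every $w\in[0,1]$ satisfies

$$
\begin{aligned}
yY'\min\{w,s\}&\le yYZ_v\min\{w,s\}+ys(1-YZ_v)_+,\\
(w-s)_+&\le yYZ_v(w-s)_++(1-yZ_v)_+.
\end{aligned}
$$

The second line uses $(w-s)_+\le1$ and $Y\ge1$. Adding the two lines and the term $ysG_j(Y')$ gives

$$
\phi_j(w)\le\psi_j(w,Y')\le yYZ_v\,w+ys\,g_j(YZ_v)+(1-yZ_v)_+.
$$

Set $w=U_{i+1}$ and take expectations. Case (ii) bounds the first term, and (6) bounds the other two. Hence

$$
\mathbf E_i\,\phi_j(U_{i+1})\le yYU_i+ys\,G_{j+1}(Y)+H=\psi_{j+1}(U_i,Y)+H,
$$

where the equality holds because $U_i\le s$. This proves (16).

Finally, $w\le\phi_0(w)$ and $\phi_n(w)\le\psi_n(w,1)\le w-s+ysN_n$. Applying (16) $n$ times gives

$$
\mathbf EU_{k+n}\le\mathbf E\phi_n(U_k)+nH\le\mathbf EU_k-s+n\Big(y\,\frac{sN_n}n+H\Big).
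$$

The infimum over $y\ge1$ yields (15). ∎

The variable $Y$ acts as a price for value held below the threshold. It follows the likelihood ratio, and a charge proportional to $s$ arises only when it has to be pushed back up to $1$. The effective horizon adds up these pushes.

### C. Constraint Satisfaction under the Filter

For $\theta\le2$, let $n_\theta$ be the largest integer $n\le K$ with $\theta^n\le2$. Define

$$
\nu=h+\frac1{n_\theta},\qquad\ell(s)=\min\{s,T(\nu s)\},\qquad\Lambda=\min\Big\{1,\sum_{k=0}^{K-1}\ell(s_k)\Big\}. \tag{17}
$$

**Theorem IV.1.** Let $V(x_0)\le\xi<\bar\xi$, let $Z$ be any profile, and choose either case of (12) with $s_0\le1$. For a calibrated model, the probability $p$ that the filtered policy causes a violation within $K$ steps satisfies

$$
p\le1-\prod_{k=0}^{K-1}(1-s_k), \tag{18}
$$

$$
p\le K\,T\Big(\frac{s_0N_K}K\Big), \tag{19}
$$

$$
p\le18\Lambda\qquad\text{if }\theta\le2. \tag{20}
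$$

Suppose that Assumption II.1 holds and that a constant $\delta_0\le1$ bounds the smallest of these right-hand sides for every calibrated model. Then the filtered policy is $K$-step $\delta$-safe with $\delta=\delta_0+\delta_f-\delta_0\delta_f$.

*Proof.* Both cases of Lemma IV.1 give $\mathbf E_k[1-U_{k+1}]\ge(1-s_k)(1-U_k)$. Since $U_0\le s_0$, they also give $\mathbf E[1-U_1]\ge1-s_0$. Together with (13), this proves (18).

The bound (19) follows from (13) and Proposition IV.1 with $k=0$ and $n=K$.

For (20), split $\{0,\dots,K-1\}$ into consecutive blocks whose lengths $n$ satisfy $n_\theta\le n<2n_\theta$. Lemma III.2 gives $N_n/n\le4\nu$. If a block starts at $k$, then $s_k\le4s_i$ for every $i$ in it. By (15) and (9), the increase of $\mathbf EU$ over this block is at most

$$
4n\,\ell(s_k)\le16\sum_{i\in\text{block}}\ell(s_i).
$$

Moreover, $\ell(s)\ge s/n_\theta$ by (9), and $s_0\le2s_i$ for $i<n_\theta$. Hence $U_0\le2\sum_{i<n_\theta}\ell(s_i)$. Adding these estimates and using $p\le1$ proves (20).

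Finally, the probability that the model is calibrated and no violation occurs is at least $(1-\delta_f)(1-\delta_0)$. ∎

The bound (18) is Kushner's argument [2] applied to the filter. The new bounds are (19) and (20). For the two profiles of Lemma III.1, (19) becomes explicit.

**Corollary IV.1.** Let $0<s_0\le1$. In cases (a) and (b) of Lemma III.1, respectively,

$$
p\le s_0\Big(2+\frac{K\kappa^2}2\Big)e^{\kappa\sqrt{2\log(K/s_0)}}\qquad\text{and}\qquad p\le s_0\Big(3+\frac{K\kappa^2}2\Big)e^\kappa. \tag{21}
$$

*Proof.* In case (a), put $q=s_0(2+K\kappa^2/2)/K\ge s_0/K$. The claim is trivial if $q\ge1$, and it follows from (18) if $K=1$. Otherwise, by (11), it suffices to show $p\le K\Phi(\Phi^{-1}(q)+\kappa)$. For $q\le\Phi(-\kappa/2)$, this follows from (19), (10) and Lemma III.3. For larger $q$, the right side exceeds $K/2\ge1$.

In case (b), the choice $y=e^\kappa$ gives $T(q)\le e^\kappa q$. Also, $h=1-1/\cosh(\kappa/2)\le\kappa^2/8$. Now apply (19) and Lemma III.2. ∎

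**Remark IV.1.** Consider an Euler discretization of a diffusion with step $\Delta$ over a time span $t$, so that $K=t/\Delta$. Suppose that $\kappa=D\sqrt\Delta$, which corresponds to a bounded difference of the plausible drift vectors, and that $\gamma=e^{-\Delta/\tau}$. For fixed $\varepsilon\in(0,e^{-t/\tau}]$ and $\Delta\to0$, the bound (18) tends to $1$. The Gaussian bound (21) tends to $e^{t/\tau}\varepsilon(2+D^2t/2)$, without condition (4).

### D. Optimality of the Guarantee

We first show that no guarantee of the form used in [1] can be stronger than (18).

**Proposition IV.2.** Consider a bound on $p$ that is valid under (4) and depends only on $\alpha,\xi,\bar\xi,K,\inf V$ and $\sup V\ge\bar\xi$. Any such bound is at least $1-(1-\varepsilon)^K$.

*Proof.* By an affine change of the cost, we may take $\inf V=0$, $\bar\xi=1$ and $\xi=\varepsilon$. Let $x_{k+1}=u_k+\omega_k$ be known exactly, with $x_0=0$ and $\omega_k$ uniform on $[-\frac12,\frac12]$. Let $c$ be the indicator of $\mathcal X_{\rm unsafe}=(\frac12,\infty)$, raised on $(2,\infty)$ to the prescribed value of $\sup V$.

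For $\pi_{\rm safe}=0$ we have $V=c$, and (4) holds for every $\alpha$. The filter accepts the nominal action $\varepsilon$ in every safe state. Each such step causes a violation with probability $\varepsilon$. ∎

An improvement must therefore use further information. The next theorem shows that Theorem IV.1 uses the information in the profile optimally.

Fix any zero-mean distribution $\rho^0$ on $\mathbb R^d$ and any shift $v\in\mathbb R^d$, and let $Z=Z_v$ be the associated likelihood ratio. Let $p^\star$ be the supremum of $p$ over all problems of Section II with a calibrated model, profile $Z$ and normalized threshold $\varepsilon$. For $\theta=1$, the problems must satisfy (4) for some $\alpha$. For $\theta>1$, they must have discount factor $1/\theta$.

**Theorem IV.2.** Let $1\le\theta\le2$, $0<\varepsilon<1$ and $s_0\le1$. Then

$$
\frac\Lambda{1024}\le p^\star\le18\Lambda. \tag{22}
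$$

For $\theta=1$, moreover,

$$
\frac{\varepsilon N_{K-1}}{1+\varepsilon N_{K-1}}\le p^\star\le K\,T\Big(\frac{\varepsilon N_K}K\Big). \tag{23}
$$

The lower bounds hold even for exactly known affine dynamics and a backup that minimizes the cost-value.

*Proof.* The upper bounds are (20) and (19). The lower bounds are Propositions A.1 and A.2. ∎

**Corollary IV.2.** Let $\theta=1$ and let $Z$ be the Gaussian profile. Along any sequence of parameters with $\kappa^2\log(K/\varepsilon)\to0$ and $\varepsilon N_K\to0$, we have $p^\star=(1+o(1))\,\varepsilon N_K$. If also $K\kappa^2\to\infty$, then

$$
p^\star=(1+o(1))\,\varepsilon\,\frac{K\kappa^2}2.
$$

*Proof.* The hypotheses imply $\varepsilon\to0$ and $\kappa\to0$. By Lemma III.3, the upper bound in (23) is at most $(1+o(1))\varepsilon N_K$. The lower bound matches it, because $N_{K-1}\ge1$ and $0\le N_K-N_{K-1}\le\mathbf E(1-Z)_+\to0$. For the last claim, apply (10) with $a=\sqrt\kappa$. The Gaussian tail gives $\mathbf E(X-a)_+=o(\kappa^2)$. ∎

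The restriction $s_0\le1$ cannot be removed. If $s_0>1$, the deterministic sequence $w_k=\theta^{k-K}$ in Lemma A.1 gives a problem in which a violation is certain.

**Remark IV.2.** Optimality here refers to the worst case for a given profile. The examples supplement $\rho^0$ with one uniform noise coordinate and with noise-free memory, and their value functions are discontinuous. Further structure, such as the increment bounds of [7], can permit smaller bounds. We have not optimized the constants in (22).

## V. NUMERICAL COMPARISON

We evaluate the bounds for the Gaussian profile with $K=10^4$, $\kappa=0.05$ and $\varepsilon=10^{-3}$. The entries come from the formulas above, not from simulation.

| Setting | Valid bounds of the form in [1] | Product bound (18) | New bound (21) |
|---|---|---|---|
| Drift condition (4) | $>0.9999$ | $>0.9999$ | $<0.020$ |
| No drift condition, $\gamma=e^{-1/K}$ | not applicable | $>0.9999$ | $<0.052$ |

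In the first row, (23) and (10) with $a=0.15$ give $p^\star>0.011$. The new bound is therefore within a factor of two of the best possible one. To certify the same risk through (18), the threshold would have to be about $500$ times smaller.

## VI. CONCLUSION

We have strengthened the safety theorem for confidence-based filters without changing the filter. The Bellman equation can replace the drift condition, at the unavoidable price of a factor $\gamma^{-K}$. Risk accumulates according to the likelihood ratio between filtered and backup transitions, which can be far slower than once per step. The resulting guarantee is optimal up to a universal constant, and it is asymptotically exact in the Gaussian regime of Corollary IV.2.

## APPENDIX

Fix $\rho^0$ and $v$ as in Section IV-D. For observations $o=(o',\zeta)\in\mathbb R^d\times\mathbb R$, let

$$
Q=\rho^0\otimes\mathrm{Unif}[0,1],\qquad P=\rho^0_v\otimes\mathrm{Unif}[0,1].
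$$

Let $z(o)\in[0,\infty]$ be the density of $Q$ divided by that of $P$, both taken with respect to $P+Q$. It depends only on $o'$, has the law of $Z$ under $P$, and is positive $Q$-almost surely. For $\varphi\ge0$,

$$
\mathbf E_P[z\varphi]=\mathbf E_Q[\varphi\,\mathbf 1\{z<\infty\}]. \tag{24}
$$

When applied to $w_{k+1}$ below, $\mathbf E_P$ and $\mathbf E_Q$ integrate only the latest observation $o_{k+1}$.

**Lemma A.1.** Let $w_k=w_k(o_1,\dots,o_k)\in[0,1]$, $k=0,\dots,K$, be measurable functions with $w_0\le\varepsilon$, and let $\vartheta\le1/\gamma$. Suppose that $\mathbf E_Qw_{k+1}\le\vartheta w_k$ whenever $w_0,\dots,w_k<1$. Then there is a problem with exactly known affine dynamics, discount factor $\gamma$, profile $Z$ and normalized threshold $\varepsilon$, in which the following hold up to the first violation:

- The state $x_k$ is unsafe exactly when $w_k=1$.
- The observation $o_{k+1}$ has law $P$ if $w_k\le\varepsilon$ and $\mathbf E_Pw_{k+1}\le\varepsilon$, and law $Q$ otherwise.

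If $\vartheta<1$, then (4) holds. If each $w_{k+1}$ is a nonincreasing function of $z(o_{k+1})$ for fixed past and fixed $\zeta_{k+1}$, then the backup minimizes the cost-value.

*Proof.* The state $x=(t,o^{(1)},\dots,o^{(K)})$ consists of a clock $t\ge0$ and a delay line. The actions are $0$ and $1$, and

$$
f^\star(x,u)=\big(t+1,\ (uv,\tfrac12),\ o^{(1)},\dots,o^{(K-1)}\big).
$$

The noise acts only on the first block of the delay line, with law $\rho^0\otimes\mathrm{Unif}[-\frac12,\frac12]$. The new observation thus has law $Q$ for $u=0$ and law $P$ for $u=1$. Take $\mu=f^\star$, $\sigma=0$, $x_0=0$, backup action $0$ and nominal action $1$. Then $Z$ is a profile: (6) is an equality for the shift of action $1$, and for the zero shift it follows from Jensen's inequality.

Put $V(x)=w_t(o^{(t)},\dots,o^{(1)})$ if $t\in\{0,\dots,K\}$ and all earlier values of $w$ along this history are below $1$. Put $V(x)=0$ otherwise. Define

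$$
\mathcal X_{\rm unsafe}=\{V=1\},\qquad c=V-\gamma V^+(\cdot,0).
$$

We have $V^+(\cdot,0)\le\vartheta V$ on safe states and $V^+(\cdot,0)=0$ on unsafe states. Hence $0\le c\le1$, with $c=1$ on $\mathcal X_{\rm unsafe}$. The bounded function $V$ solves (2), so it is the cost-value of the backup. Taking $\underline c=0$, $\hat c=\bar\xi=1$ and $\xi=\varepsilon$ gives $C_{\min}=V_0=0$ and $W=V$. The two listed properties follow from the definition of $V$ and from (3).

If $\vartheta<1$, then (4) holds with $\alpha(r)=(1-\vartheta)r$. Finally, every bounded nonincreasing $\varphi$ satisfies $\int(\varphi(z)-\varphi(1))(dP-dQ)\ge0$. Under the monotonicity hypothesis, this gives $V^+(\cdot,1)\ge V^+(\cdot,0)$, so $V$ also solves the Bellman optimality equation. ∎

Both constructions use the following fact. Let $A_0,A_1,\dots$ be finitely many events adapted to a filtration. Suppose that, on each $A_j$, the conditional expected number of later events is at most $S$. Decomposing the expected number of events according to the first one that occurs gives

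$$
\mathbb P\Big(\bigcup_jA_j\Big)\ge\frac{\sum_j\mathbb P(A_j)}{1+S}. \tag{25}
$$

**Proposition A.1.** Under the hypotheses of Theorem IV.2, $p^\star\ge\Lambda/1024$.

*Proof.* We construct a value that tends to shrink under the backup but stays near the threshold under the nominal action. The slack under the backup then pays for rare jumps towards the unsafe set.

*Step 1: a value that stays near the threshold.* Let $\lambda=2^{-1/K}$. Put $M=\lambda(1-h)/\sqrt z$ where $z>0$, and $M=\infty$ where $z=0$. By (24) and the definition of $h$,

$$
\mathbf E_QM=\lambda(1-h)^2,\qquad\mathbf E_P[\lambda/M]\le1.
$$

If $n_\theta=K$, then $1-\lambda\ge1/(2n_\theta)$. Otherwise, $\theta-1\ge\log\theta>\log2/(n_\theta+1)\ge1/(3n_\theta)$. In both cases,

$$
\theta-\mathbf E_QM\ge\max\{\theta-1,\,1-\lambda,\,h\}\ge\max\Big\{\frac1{3n_\theta},h\Big\}\ge\frac\nu4. \tag{26}
$$

Define $b_0=\varepsilon/2$ and $b_{k+1}=\min\{\varepsilon/2,\,b_kM(o_{k+1})\}$, with $0\cdot\infty=0$. For independent observations with law $P$, almost surely,

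$$
\frac\varepsilon{2b_k}=\max_{0\le i\le k}\prod_{j=i+1}^k\frac1{M(o_j)}\le2\max_{0\le i\le k}\prod_{j=i+1}^k\frac\lambda{M(o_j)}.
$$

Ville's inequality, applied as in Lemma III.2, gives $\mathbb P(b_k\ge\varepsilon/8)\ge1/2$ for all $k\le K$.

*Step 2: the jumps.* We claim that for $0<q\le1$ there is a nonincreasing $\varphi:[0,\infty]\to[0,1]$ with $\mathbf E_Q\varphi(z)\le q$ and $\mathbf E_P\varphi(z)\ge T(q)/2$.

If $Q(z<1)>q$, take the Neyman–Pearson test. It equals $1$ below some $t\in(0,1)$ and $0$ above $t$, and its value at $t$ is chosen so that $\mathbf E_Q\varphi(z)=q$. By (24),

$$
\mathbf E_P\varphi(z)=q/t+\mathbf E(1-Z/t)_+\ge T(q).
$$

If $Q(z<1)\le q$, both $\mathbf 1\{z<1\}$ and the constant $q$ have $Q$-mean at most $q$. Their $P$-means add up to at least $\mathbf E(1-Z)_++q\ge T(q)$, so one of them works.

Apply the claim with $q=\nu s_{k+1}/64\ge\nu s_k/128$. Using (9) and scaling the test down, we obtain nonincreasing functions $\varphi_k$, for $k<K$, with

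$$
\mathbf E_Q\varphi_k(z)\le\frac{\nu s_{k+1}}{64},\qquad\mathbf E_P\varphi_k(z)=p_k:=\frac{\ell(s_k)}{256}.
$$

*Step 3: the problem.* Define

$$
A_k=\{b_k\ge\varepsilon/8,\ \ \zeta_{k+1}<\varphi_k(z(o_{k+1}))\}.
$$

Put $w_k=\theta^{k-K}$ on $A_0\cup\dots\cup A_{k-1}$, and $w_k=b_k$ elsewhere. As long as none of the events has occurred, (26) and Step 2 give

$$
\begin{aligned}
\mathbf E_Qw_{k+1}&\le\Big(\theta-\frac\nu4\Big)b_k+\frac{\nu\varepsilon}{64}\,\mathbf 1\{b_k\ge\varepsilon/8\}\le\Big(\theta-\frac\nu8\Big)w_k,\\
\mathbf E_Pw_{k+1}&\le\frac\varepsilon2+\frac{\theta\varepsilon}{256}\le\varepsilon.
\end{aligned}
$$

After an event, $w_{k+1}=\theta w_k$ and $w_K=1$. For $\theta>1$, Lemma A.1 therefore applies with $\vartheta=\theta=1/\gamma$. For $\theta=1$, an event sets $w$ to $1$ immediately, so the lemma applies with $\vartheta=1-\nu/8$ and any $\gamma$. Its monotonicity hypothesis holds because $M$ and $\varphi_k$ are nonincreasing in $z$ and $\theta^{k-K}\ge\varepsilon>b_k$.

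The filter accepts the nominal action until the first event, and every event leads to a violation by time $K$. Hence $p$ is the probability of $\bigcup_kA_k$ under independent observations with law $P$. Step 1 gives $\mathbb P(A_k)\ge p_k/2$, and the conditional probability of $A_k$ given $o_1,\dots,o_k$ is at most $p_k$. With $S=\sum_kp_k$, (25) yields

$$
p\ge\frac S{2(1+S)}\ge\frac{\min\{1,S\}}4\ge\frac\Lambda{1024}.\qquad∎
$$

**Proposition A.2.** For $\theta=1$ and $n=K-1$, we have $p^\star\ge\varepsilon N_n/(1+\varepsilon N_n)$.

*Proof.* Put $Z_j=z(o_{j+1})$ for $1\le j\le n$, and define $Y_j$ by (7), now with $\infty\cdot0=\infty$. Call $j$ a *record* if $j=0$ or $Y_{j-1}Z_j<1$. At a record $Y_j=1$, so the process restarts. Let $r_j$ be the $P$-probability that $j$ is a record. Let $a_j$ be the $Q$-probability that none of $1,\dots,j$ is a record.

*Step 1: a formula for $N_n$.* If $i<j$ are consecutive records, then $Y_{j-1}Z_j=Z_{i+1}\cdots Z_j$, and all these factors are finite. Decomposing according to the previous record and using (24), we obtain

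$$
\mathbf E_P(1-Y_{j-1}Z_j)_+=r_j-\sum_{i=0}^{j-1}r_i\,(a_{j-i-1}-a_{j-i}).
$$

Since $r_0=a_0=1$, summing over $j$ gives

$$
N_n=\sum_{j=0}^nr_j\,a_{n-j}. \tag{27}
$$

The same identity holds with any smaller index in place of $n$.

*Step 2: the problem.* Put $D_j=a_{n-j}\mathbf 1\{j\text{ is a record}\}$. Let $R_j$ be the $Q$-probability of a record among $j+1,\dots,n$ when the recursion continues from $Y_j$. Then $R_j+D_j$ is the conditional $Q$-probability of a record among $j,\dots,n$. In particular, $R_j+D_j\le1$, and for $j\ge1$ its $Q$-mean over $o_{j+1}$ is $R_{j-1}$.

Fix $\lambda\in(0,1)$ and let $w_0=\varepsilon$. For $0\le j\le n$, define

$$
A_j=\{\zeta_{j+1}<\lambda^{j+1}\varepsilon D_j\},\qquad w_{j+1}=\begin{cases}1&\text{on }A_j,\\ \lambda^{j+1}\varepsilon R_j&\text{otherwise.}\end{cases}
$$

The average of $w_{j+1}$ over $\zeta_{j+1}$ is at most $\lambda^{j+1}\varepsilon(R_j+D_j)$. Whenever $w_j<1$, it follows that

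$$
w_j\le\varepsilon,\qquad\mathbf E_Pw_{j+1}\le\varepsilon,\qquad\mathbf E_Qw_{j+1}\le\lambda w_j.
$$

Lemma A.1 applies with $\vartheta=\lambda$. Its monotonicity hypothesis holds because $D_j$ and $R_j$ are nonincreasing in $Z_j$. The filter accepts every nominal action up to the first violation, so $p$ is the probability of $\bigcup_jA_j$ under independent observations with law $P$.

*Step 3: the violation probability.* By (27), $\sum_j\mathbb P(A_j)\ge\lambda^K\varepsilon N_n$. On $A_j$, the index $j$ is almost surely a record. By the restart property and (27), the conditional expected number of later events is then at most $\varepsilon N_{n-j}\le\varepsilon N_n$. Thus (25) gives

$$
p\ge\frac{\lambda^K\varepsilon N_n}{1+\varepsilon N_n},
$$

and letting $\lambda\uparrow1$ completes the proof. ∎
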